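\documentclass[10pt,reqno]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Equilibrium measures of anisotropic self-attention energies:\\
an elementary proof of smoothness and positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kachaiev, Burger, Kabri, Korolev and Roith recently proved that, for a positive
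definite matrix $D$, the interaction energy with kernel $e^{x^\top Dy}$ on the
sphere is minimized by the exit law of a killed Brownian motion, and that this
law has a smooth, strictly positive density. Their proof of the second
statement rests on the theory of elliptic boundary value problems. We give a
short proof of both statements that uses none of this theory. The kernel
commutes with the operator $\Delta_{\Sph}+\norm{Dx}^2$, and this reduces
smoothness and positivity to two recursive inequalities for sequences of real
numbers. An explicit lower bound for the density follows as a by-product.
\end{abstract}

\section{Introduction}

How a repelling mass distributes itself over a sphere is an old question of
potential theory (cf.\ \citealp{BHS}). It has reappeared in mean-field
descriptions of transformers, in which tokens play the role of particles and
self-attention provides the interaction (cf.\ \citealp{Sander,GLPR}). There the
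interaction depends on a learned matrix, so rotational symmetry is lost.

Let $d\ge2$ and let $D\in\R^{d\times d}$ be symmetric and positive definite.
This note concerns the energy
\begin{equation}\label{eq:energy}
\cE_D(\mu):=\frac12\iint K_D(x,y)\dd\mu(x)\dd\mu(y),
\qquad K_D(x,y):=e^{x^\top Dy},
\end{equation}
of a Borel probability measure $\mu$ on the unit sphere $\Sph$.

If $D$ is a multiple of the identity, the uniform measure is the minimizer
\citep{BHS,GLPR}. \citet{Burger} conjectured that the minimizer has full
support for every positive definite $D$. This was settled by
\citet[Theorems~6 and~8]{KBKKR}, whose proof is the only one we know of. They
first identify the minimizer with an exit law, by a short martingale argument.
To show that this law has a smooth positive density, they then invoke Schauder
theory for the Dirichlet problem, the Feynman--Kac formula, the Green function
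and its representation formula, regularity up to the boundary, the maximum
principle and Hopf's lemma.

We keep their martingale argument and replace everything that follows it. The
main ingredient is a differential operator that commutes with the kernel. Such
operators are a classical device, best known from \citet{SP}. The one used here
is, up to sign, the Hamiltonian of the quantum Neumann model \citep{BT}. For
$d=2$ the commutation underlies Whittaker's integral equation for Mathieu
functions \citep[Chapter~XIX]{WW}, and analogous equations for ellipsoidal wave
functions go back to \citet{Moeglich}. We therefore claim no novelty for the
commutation itself, only for its use in proving smoothness and positivity.

\paragraph{Contributions and outline.}
\begin{itemize}
\item We reprove both theorems of \citet{KBKKR}, for all $d$ and $D$
(Theorems~\ref{thm:exit} and~\ref{thm:density}). Beyond calculus and measure
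theory, we use only optional stopping and the basic properties of spherical
harmonics listed below.
\item The same argument bounds the density from below, explicitly in terms of
$d$ and the extreme eigenvalues of $D$ (Corollary~\ref{cor:bound}).
\end{itemize}
Section~\ref{sec:var} contains the one variational fact we need, and
Section~\ref{sec:min} contains the proofs of the main results.

\paragraph{Notation.}
Measures are finite Borel measures on $\Sph$, and $|\rho|$ is the total
variation measure of a signed measure $\rho$. We write $\sigma$ for the uniform
probability measure, $\norm{\cdot}_2$ for the norm of $L^2(\sigma)$, and
$\Delta$ for the Laplace--Beltrami operator of $\Sph$. For $a\in\R^d$, the
function $t=a^\top x$ on $\Sph$ has tangential gradient $a-tx$ and satisfies
$\Delta t=-(d-1)t$. Hence, by the chain rule,
\begin{equation}\label{eq:chain}
\Delta F(t)=\bigl(\norm{a}^2-t^2\bigr)F''(t)-(d-1)\,t\,F'(t).
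\end{equation}

A \emph{polynomial} on $\Sph$ is the restriction of a real polynomial on
$\R^d$. By the Weierstrass theorem, a signed measure is determined by its
integrals against polynomials. The space $\cY_n$ of spherical harmonics of
degree $n$ has the following standard properties
(\citealp{Seeley}; \citealp[Chapter~1]{DX}). The polynomials of degree at most
$n$ form the orthogonal sum $\cY_0\oplus\dots\oplus\cY_n$ in $L^2(\sigma)$, and
every $Y\in\cY_n$ satisfies
\begin{equation}\label{eq:harm}
\Delta Y=-\gamma_nY,\quad \gamma_n:=n(n+d-2)\ge n^2,
\qquad
\norm{Y}_{C^k}\le c_{d,k}\,(1+n)^{d+k}\norm{Y}_2\quad(k\ge0).
\end{equation}

\section{The variational problem}\label{sec:var}

The \emph{potential} of a signed measure $\rho$ is the function
$U_\rho(x):=\int K_D(x,y)\dd\rho(y)$ on $\Sph$.

\begin{proposition}[Constant potential]\label{prop:const}
A signed measure is determined by its potential. A probability measure with
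constant potential is the unique minimizer of $\cE_D$.
\end{proposition}

\begin{proof}
For a signed measure $\eta\ne0$, expanding the exponential in multi-index
notation gives
\[
\int U_\eta\dd\eta
=\sum_{\alpha\in\mathbb N_0^d}\frac1{\alpha!}
\Bigl(\int (D^{1/2}y)^\alpha\dd\eta(y)\Bigr)^2>0,
\]
because the functions $(D^{1/2}y)^\alpha$ span the polynomials. In particular
$U_\eta\not\equiv0$. If $\mu$ and $\mu+\eta$ are probability measures and
$U_\mu$ is constant, then $\int U_\mu\dd\eta=0$, and so
$\cE_D(\mu+\eta)-\cE_D(\mu)=\frac12\int U_\eta\dd\eta>0$.
\end{proof}

\section{The minimizer}\label{sec:min}

We first construct the minimizer and show that every polynomial is the
potential of a measure dominated by a multiple of it. We then compute how the
Laplacian acts on these measures, and read off smoothness and positivity.

\subsection{Representation by Brownian motion}

Let $r$ be the smallest eigenvalue of $D$, let $B:=\{z\in\R^d:\norm z<r\}$,
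and let $W$ be a standard Brownian motion in $\R^d$ with $W_0=0$. For $z\in B$,
the process
\[
X^z_t:=D^{-1}\bigl(z+\sqrt2\,W_t\bigr)
\]
starts in the open unit ball. Its first hitting time $\tau_z$ of $\Sph$ is
almost surely finite, since Brownian paths are unbounded. Define
\[
\nu_z(A):=\E\bigl[e^{-\tau_z}\mathbf 1_A(X^z_{\tau_z})\bigr],
\qquad M:=\nu_0(\Sph)>0.
\]
The positive measures $\nu_z$ have mass at most one and depend measurably on
$z$. Up to the linear map $D$, they are the panharmonic measures of an
ellipsoid \citep{RS}. The next proof is that of \citet{KBKKR}, run from a
general starting point.

\begin{theorem}[Exit law]\label{thm:exit}
The energy $\cE_D$ has a unique minimizer, namely $\mu_D:=\nu_0/M$. If $\zeta$
is an exponential random variable of rate one, independent of $W$, then for
every Borel set $A\subseteq\Sph$,
\[
\mu_D(A)=\Prob\bigl(X^0_{\tau_0}\in A\bigm|\tau_0<\zeta\bigr).
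\]
\end{theorem}

\begin{proof}
For $x\in\Sph$, the process
$Z_t:=e^{-t}K_D(x,X_t^z)=\exp(x^\top z+\sqrt2\,x^\top W_t-t)$ is a continuous
martingale, and it is uniformly bounded up to time $\tau_z$. Optional stopping
\citep[Chapter~3]{LeGall} gives $\E Z_{\min(t,\tau_z)}=Z_0$. Letting
$t\to\infty$, we obtain
\begin{equation}\label{eq:exp}
U_{\nu_z}(x)=e^{x^\top z},\qquad x\in\Sph,\ z\in B.
\end{equation}
In particular $U_{\nu_0}=1$, and Proposition~\ref{prop:const} applies to
$\nu_0/M$. The second statement follows from
$\Prob(\tau_0<\zeta\mid W)=e^{-\tau_0}$.
\end{proof}

Differentiating \eqref{eq:exp} at $z=0$ would produce all polynomials. As in
the classical proof of interior estimates for harmonic functions, we let the
derivatives fall on a radial bump function instead.

\begin{proposition}[Polynomial potentials]\label{prop:poly}
For every polynomial $p$ there are a unique signed measure $\rho_p$ with
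$U_{\rho_p}=p$ on $\Sph$, and a constant $C_p$ with $|\rho_p|\le C_p\,\mu_D$.
\end{proposition}

\begin{proof}
For a bounded continuous function $g$ on $B$, set
$Sg:=\int_Bg(z)\,\nu_z\dd z$. By \eqref{eq:exp},
\begin{equation}\label{eq:sweep}
U_{Sg}(x)=\int_Bg(z)\,e^{x^\top z}\dd z.
\end{equation}
If $g$ is radial, this is constant on $\Sph$, so $Sg$ is a multiple of $\mu_D$
by Proposition~\ref{prop:const}. Choose a radial $\phi\in C_c^\infty(B)$,
scaled so that $U_{S\phi}=1$, and put $g:=p(-\nabla)\phi$ and $\rho_p:=Sg$.
Integration by parts in \eqref{eq:sweep} gives $U_{\rho_p}=p\,U_{S\phi}=p$.
Moreover $|\rho_p|\le\norm g_\infty\,S1$, and $S1$ is a multiple of $\mu_D$
because the constant function is radial. Uniqueness is part of
Proposition~\ref{prop:const}.
\end{proof}

\subsection{Smoothness and positivity}

Set
\[
V(x):=\norm{Dx}^2,\qquad Hf:=\Delta f+Vf .
\]
The operator $H$ maps polynomials to polynomials.

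\begin{proposition}[Commutation]\label{prop:comm}
For all polynomials $f$ and $p$,
\begin{equation}\label{eq:comm}
\int Hf\dd\rho_p=\int f\dd\rho_{Hp}.
\end{equation}
\end{proposition}

\begin{proof}
Let $H$ act in the variable $x$. Formula \eqref{eq:chain} with $a=Dy$ gives
\[
H_xK_D(x,y)=\Bigl(\norm{Dx}^2+\norm{Dy}^2-(x^\top Dy)^2-(d-1)\,x^\top Dy\Bigr)
K_D(x,y),
\]
which is symmetric in $x$ and $y$. Since $f=U_{\rho_f}$, we have
$\int Hf\dd\rho_p=\iint H_xK_D(x,y)\dd\rho_f(y)\dd\rho_p(x)$, so this quantity
is symmetric in $f$ and $p$. Together with the symmetry of $K_D$, this yields
\[
\int Hf\dd\rho_p=\int Hp\dd\rho_f
=\iint K_D\dd\rho_{Hp}\dd\rho_f=\int f\dd\rho_{Hp}.\qedhere
\]
\end{proof}

The main theorem follows from two choices of $f$ in \eqref{eq:comm}: spherical
harmonics, and the de la Vall\'ee Poussin kernels \citep[see][]{BL}. The known
recurrence for these kernels is rederived in the proof.

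\begin{theorem}[Density]\label{thm:density}
We have $\mu_D=w\,\sigma$ with $w\in C^\infty(\Sph)$ and $w>0$ everywhere. In
particular, $\mu_D$ has full support.
\end{theorem}

\begin{proof}
\emph{Smoothness.} For a polynomial $p$, let
\[
a_n(p):=\max\Bigl\{\Bigl|\int Y\dd\rho_p\Bigr|:\ Y\in\cY_n,\ \norm Y_2=1\Bigr\}.
\]
Take such a $Y$, with $n\ge2$. The polynomial $VY$ has degree at most $n+2$. It
is orthogonal to every polynomial $h$ of degree less than $n-2$, because $Y$ is
orthogonal to $Vh$. Thus $VY$ has components only in
$\cY_{n-2},\dots,\cY_{n+2}$, each of norm at most $\norm V_\infty$. With $f=Y$,
identity \eqref{eq:comm} reads
$\gamma_n\int Y\dd\rho_p=\int VY\dd\rho_p-\int Y\dd\rho_{Hp}$. Hence
\begin{equation}\label{eq:rec}
n^2a_n(p)\le\norm V_\infty\sum_{|m-n|\le2}a_m(p)+a_n(Hp).
\end{equation}
By \eqref{eq:harm}, $a_n(p)=O(n^d)$ for every $p$. If $a_n(p)=O(n^s)$ for every
$p$, with constants depending on $p$, then \eqref{eq:rec} gives
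$a_n(p)=O(n^{s-2})$ for every $p$. So $a_n(p)$ decays faster than any power
of $n$.

Define $w_n\in\cY_n$ by $\int Yw_n\dd\sigma=\int Y\dd\mu_D$ for all
$Y\in\cY_n$. Since $\rho_1=M\mu_D$, we have $\norm{w_n}_2=a_n(1)/M$. By
\eqref{eq:harm}, the series $w:=\sum_nw_n$ converges in every $C^k$. The
measures $w\sigma$ and $\mu_D$ agree on polynomials, so they are equal.

\emph{Positivity.} Let $f$ be a polynomial that is nonnegative on $\Sph$. Since
$H1=V\ge0$, Propositions~\ref{prop:comm} and~\ref{prop:poly} give, with
$C:=C_V/M$,
\begin{equation}\label{eq:super}
\int\Delta f\dd\mu_D\le\frac1M\int Hf\dd\rho_1
=\frac1M\int f\dd\rho_V\le C\int f\dd\mu_D .
\end{equation}
Fix $y\in\Sph$, write $t=y^\top x$, and let $k_n(x)$ be the multiple of
$(1+t)^n$ with $\int k_n\dd\sigma=1$. For $n\ge1$, formula \eqref{eq:chain}
gives
\[
\Delta(1+t)^n=n(2n+d-3)(1+t)^{n-1}-\gamma_n(1+t)^n .
\]
Thus $\Delta k_n+\gamma_nk_n$ is a multiple of $k_{n-1}$, and integration
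against $\sigma$ shows that $\Delta k_n=\gamma_n(k_{n-1}-k_n)$. For the numbers
$b_n:=\int k_n\dd\mu_D$, inequality \eqref{eq:super} with $f=k_n$ therefore
implies
\[
b_{n-1}\le\bigl(1+C/n^2\bigr)\,b_n .
\]
We have $b_0=1$. Also $b_n\to w(y)$, because $w$ is continuous and the
probability measures $k_n\sigma$ concentrate at $y$. Consequently
\begin{equation}\label{eq:lower}
w(y)\ge\prod_{n\ge1}\bigl(1+C/n^2\bigr)^{-1}>0,
\end{equation}
as claimed.
\end{proof}

\begin{remark}
The function $w$ is the density $w_D/Z_D$ of \citet[Theorem~8]{KBKKR}. Their
proof passes through a formula for $w_D$ as a derivative of a Green function,
which we neither use nor rederive. Their tools apply to exit laws of general
smooth domains, whereas Proposition~\ref{prop:comm} exploits the particular
kernel $K_D$.
\end{remark}

\paragraph{An explicit lower bound.}
The proof of the main results is complete. As a supplement, we estimate the
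constant in \eqref{eq:super}. This quantifies the lower bound that
\citet[Corollary~9]{KBKKR} obtain by compactness.

\begin{corollary}\label{cor:bound}
Let $r$ and $R$ be the smallest and largest eigenvalues of $D$. Then
\[
w(y)\ge\exp\Bigl(-\pi\Bigl(1+\frac{3d}{r}\Bigr)\sqrt{R^2-r^2}\Bigr),
\qquad y\in\Sph .
\]
\end{corollary}

\begin{proof}
Let $Q:=D^2-r^2I\succeq0$ and $q(x):=x^\top Qx$, so that $V=r^2+q$ on $\Sph$
and $\rho_V=r^2\rho_1+\rho_q$. For a polynomial $f\ge0$, identity
\eqref{eq:comm} gives
\begin{equation}\label{eq:q}
\int\Delta f\dd\rho_1=\int f\dd\rho_q-\int qf\dd\rho_1\le\int f\dd\rho_q .
\end{equation}
Put $u(z):=r^2-\norm z^2$ and
$\langle g\rangle:=N^{-1}\int_Bg(z)e^{z_1}\dd z$, where $N$ is chosen so that
$\langle u^2\rangle=1$. For radial $g$ we have
$Sg=N\langle g\rangle\rho_1$. Since $u^2$ and its gradient vanish on
$\partial B$, two integrations by parts in \eqref{eq:sweep} give
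$N\rho_q=S\bigl(q(\nabla)u^2\bigr)$, where
\[
q(\nabla)u^2=8q(z)-4u\operatorname{Tr}Q\le8(R^2-r^2)\norm z^2 .
\]
Hence $\rho_q\le C\rho_1$ with $C:=(R^2-r^2)\kappa^2$ and
$\kappa:=\langle8\norm z^2\rangle^{1/2}$. By \eqref{eq:q}, we have
$\int\Delta f\dd\mu_D\le C\int f\dd\mu_D$, so \eqref{eq:lower} holds with this
value of $C$.

The same integration by parts with $I$ in place of $Q$ gives
$1=\kappa^2-4d\langle u\rangle$. From $r^2u\le u^2+r\,u\norm z$ and the
Cauchy--Schwarz inequality, $r^2\langle u\rangle\le1+r\kappa/\sqrt8$. Thus
$\kappa^2\le1+4d/r^2+\sqrt2\,d\kappa/r$, and since $d\ge2$,
\[
\kappa\le\frac{\sqrt2\,d}{r}+\sqrt{1+\frac{4d}{r^2}}\le1+\frac{3d}r .
\]
The claim now follows from \eqref{eq:lower} and
$\sum_{n\ge1}\log(1+C/n^2)\le\int_0^\infty\log(1+C/t^2)\dd t=\pi\sqrt C$.
\end{proof}

\end{document}
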